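\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\title{\textbf{On the Characterization of Bivariate Distributions by the Vector-Valued Zenga Curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector-valued bivariate Zenga curve records the inequality of each of two variables among the units that exceed a threshold in the other. Existing characterizations of the joint distribution by this curve also need two conditional mean functions. We show that three numbers suffice, because distributions with continuous marginals, a common curve and common means are totally ordered by concordance. For survival functions that decrease strictly where they are positive, we then prove that at most two distributions share a curve and means, unless the survival function is $G(x+y+\theta xy)$ after power transformations of the coordinates. In that case all of them are found explicitly. No density or smoothness is assumed. The curve alone determines such a distribution up to scale if one marginal has finite negative moments of all orders. It also does so for a generic density.
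\end{abstract}

\section{Introduction}

Since the work of \citet{lorenz} and \citet{gini}, inequality has been described by curves and by indices computed from them. A basic question about any such curve is how much of the distribution it retains. For a positive random variable with quantile function $Q$ and finite mean, the curve of \citet{zenga} is
\begin{equation}\label{uni}
I(u)=1-\frac{(1-u)\int_0^uQ(v)\,dv}{u\int_u^1Q(v)\,dv},\qquad 0<u<1 .
\end{equation}
It is equivalent to the Lorenz curve, and so it retains everything except the unit of measurement; see also \citet{nair}.

\citet{ssa} introduced the vector-valued bivariate Zenga curve (VBZC), which applies \eqref{uni} to each variable given that the other exceeds one of its quantiles. Their Theorem 5.1 asserts that the VBZC determines the joint distribution. The proof uses the two conditional mean functions, which are not part of the curve, and without them the assertion fails even up to scale (Example \ref{gumbel}). For the equivalent Lorenz surface, \citet[Theorem 5.1]{ssb} state the result with equality of both functions as a hypothesis. To our knowledge this is the best available characterization. It leaves open what the curve itself determines.

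A related literature prescribes parametric forms for the conditional survival functions; see \citet{arnold}, \citet{acs} and, for models specified in one direction, \citet{lakhani}. In the present problem the shape of the conditional distribution may change arbitrarily with the threshold.

Our aim is to describe the set of distributions with a given VBZC and given means. We show first that it is totally ordered, so that one further number identifies the distribution. The main result, Theorem \ref{main}, applies under a monotonicity condition which holds, for instance, whenever the support is the whole quadrant. It says that the set has at most two elements unless the survival function is
\[
G(x+y+\theta xy),\qquad x=c_1x_1^p,\quad y=c_2x_2^q,
\]
and that in this case the set is obtained by letting $\theta$ run over an explicit compact interval. We also prove uniqueness for two large classes. We have not been able to decide whether a set with exactly two elements ever occurs.

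Section 2 reduces the problem to a functional equation and proves the ordering theorem. Section 3 introduces the exceptional families. Section 4 studies the level curves of three solutions of the equation, and Section 5 deduces the classification. The uniqueness theorems are in Section 6.

\section{Vector-valued bivariate Zenga curve and concordance}

Let $\mathcal C$ be the class of survival functions $\bar F(x_1,x_2)=P(X_1>x_1,X_2>x_2)$ of non-negative random vectors with continuous marginal distribution functions and finite means. Write $\bar F_i$, $Q_i$ and $r_i\le\infty$ for the survival function, quantile function and upper endpoint of $X_i$. Let $Q_{12}(\cdot,u_2)$ and $\mu_{12}(u_2)$ be the quantile function and the mean of $X_1$ given $X_2>Q_2(u_2)$. Let $I_{12}(\cdot,u_2)$ be the curve \eqref{uni} of $Q_{12}(\cdot,u_2)$, and define $\mu_{21}$ and $I_{21}$ by interchanging the variables. The VBZC is $\mathbf I=(I_{12},I_{21})$ on $(0,1)^2$. Since
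\begin{equation}\label{lor}
\frac1{\mu_{12}(u_2)}\int_0^{u_1}Q_{12}(v,u_2)\,dv=\frac{u_1\,[1-I_{12}(u_1,u_2)]}{1-u_1I_{12}(u_1,u_2)},
\end{equation}
all our results apply equally to the Lorenz surface of \citet{ssb}.

\begin{defi}
For $\bar F\in\mathcal C$, the \emph{identification set} $\mathcal E(\bar F)$ consists of the members of $\mathcal C$ with the same VBZC and the same two means as $\bar F$.
\end{defi}

Rescaling the coordinates does not change the VBZC. Hence the curve determines $\bar F$ up to scale exactly when $\mathcal E(\bar F)=\{\bar F\}$.

\begin{ex}\label{gumbel}
Consider the survival function $\exp(-x_1-x_2-\theta x_1x_2)$, $0\le\theta\le1$, of \citet{gumbel}. Given $X_2>x_2$, the variable $X_1$ is exponential with rate $1+\theta x_2$, and symmetrically. The VBZC and the means therefore do not depend on $\theta$.
\end{ex}

\begin{lem}\label{red}
Let $\bar F,\bar K\in\mathcal C$. Then $\bar K\in\mathcal E(\bar F)$ if and only if the marginals agree and
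\begin{equation}\label{link}
\begin{aligned}
\bar K(x_1,x_2)&=\bar F(a(x_2)x_1,\,x_2), && x_1\ge0,\ 0\le x_2<r_2,\\
\bar K(x_1,x_2)&=\bar F(x_1,\,b(x_1)x_2), && x_2\ge0,\ 0\le x_1<r_1,
\end{aligned}
\end{equation}
for some positive continuous functions $a,b$ with $a(0)=b(0)=1$.
\end{lem}

\begin{proof}
Let $(Y_1,Y_2)$ have survival function $\bar K$. By \eqref{lor}, the two curves agree if and only if corresponding conditional distributions agree after division by their means. This proves sufficiency.

Conversely, let $\bar K\in\mathcal E(\bar F)$. As $u_2\downarrow0$, the conditional distributions and their means converge to the marginal ones. Since the means agree, so do the first marginals, and likewise the second. For $x_2<r_2$, the event $\{X_2>x_2\}$ has probability one or coincides almost surely with $\{X_2>Q_2(1-\bar F_2(x_2))\}$, and the same holds for $Y_2$. Thus the first identity holds with
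\[
a(x_2)=E(X_1\mid X_2>x_2)\big/E(Y_1\mid Y_2>x_2).
\]
This function is continuous because the marginals have no atoms. The second identity is symmetric.
\end{proof}

We shall often use logarithmic coordinates. Put $S(s,t)=\bar F(e^s,e^t)$, $T(s,t)=\bar K(e^s,e^t)$ and $\omega_i=\log r_i$. Then \eqref{link} becomes
\begin{equation}\label{loglink}
T(s,t)=S(s+\alpha(t),t)\quad(t<\omega_2),\qquad T(s,t)=S(s,t+\beta(s))\quad(s<\omega_1),
\end{equation}
where $\alpha$ and $\beta$ are continuous and tend to $0$ at $-\infty$.

\begin{thm}[Characterization by three numbers]\label{order}
Let $\bar F\in\mathcal C$ and $\bar K\in\mathcal E(\bar F)$. Then $\bar K\le\bar F$ everywhere or $\bar K\ge\bar F$ everywhere. Consequently, a distribution in $\mathcal C$ is determined by its VBZC, its two means, and either Spearman's rho or the number $\int_0^1(1-u)\mu_{12}(u)\,du$.
\end{thm}

\begin{proof}
Let $Z_i=\log X_i$ and suppose that $\alpha(t)>0$. If $\beta(s)\le0$, then \eqref{loglink} gives $S(s+\alpha(t),t)\ge S(s,t)$. So $s$ lies in one of the countably many maximal non-degenerate intervals on which the continuous function $S(\cdot,t)$ is constant. Each of them is a null set for the measure $P(Z_1\in\cdot\,,\,Z_2>t)$. Hence $\beta(Z_1)>0$ almost surely on $\{Z_2>t\}$. In the same way, $\alpha(t')<0$ implies $\beta(Z_1)<0$ almost surely on $\{Z_2>t'\}$. Since $P(Z_2>\max(t,t'))>0$, the function $\alpha$ cannot take both signs. The ordering follows from \eqref{loglink}.

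Write $\bar F=C(\bar F_1,\bar F_2)$, where $C$ is the survival copula. The two numbers in the statement are
\[
12\int_0^1\!\!\int_0^1C(u,v)\,du\,dv-3\qquad\text{and}\qquad\int_0^1\!\!\int_0^\infty C(\bar F_1(x),v)\,dx\,dv .
\]
Copulas are continuous and $\bar F_1$ takes every value in $(0,1)$. Each number therefore separates two distinct ordered copulas.
\end{proof}

The two means are $\mu_{12}(0+)$ and $\mu_{21}(0+)$, so Theorem \ref{order} contains the characterization of \citet{ssb}. Scale invariance and Example \ref{gumbel} show that neither of the means, nor Spearman's rho, can be omitted.

\section{The exceptional families}

It is convenient to work with monotone functions that need not be survival functions.

\begin{defi}
A continuous function $\bar F:[0,\infty)^2\to[0,1]$ with $\bar F(0,0)=1$ is \emph{regular} if, in each argument, it is non-increasing, tends to $0$ at infinity, and decreases strictly as long as it is positive. Its marginals are $\bar F_1=\bar F(\cdot,0)$ and $\bar F_2=\bar F(0,\cdot)$, and $r_i=\sup\{\bar F_i>0\}$. Two regular functions are \emph{linked} if they have the same marginals and satisfy \eqref{link}, with $a,b$ as in Lemma \ref{red}.
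\end{defi}

Being linked is an equivalence relation. A member of $\mathcal C$ is regular if, for example, its support is the quadrant or a rectangle $[0,r_1]\times[0,r_2]$. Singular components are allowed. If $\bar F\in\mathcal C$ is regular, then by Lemma \ref{red} every member of $\mathcal E(\bar F)$ is regular and linked to $\bar F$.

\begin{defi}
Let $p,q,c_1,c_2>0$ and $0<r\le\infty$. Let $G$ be continuous on $[0,\infty)$, strictly decreasing on $[0,r)$ from $G(0)=1$ to the limit $0$, and zero on $[r,\infty)$. Put $x=c_1x_1^p$ and $y=c_2x_2^q$. The corresponding \emph{exceptional family} consists of the functions
\begin{equation}\label{fam}
\bar F_\theta(x_1,x_2)=\begin{cases}G(x+y+\theta xy),&x<r,\ y<r,\\0,&\text{otherwise,}\end{cases}\qquad \theta\ge-1/r,
\end{equation}
where $1/\infty=0$.
\end{defi}

Let $\ell_\theta(v)=\theta^{-1}\log(1+\theta v)$, with $\ell_0(v)=v$.

\begin{thm}[Properties of an exceptional family]\label{family}
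The functions \eqref{fam} are distinct, regular and mutually linked. The function $\bar F_\theta$ is a survival function if and only if $G(v)$ is a convex function of $\ell_\theta(v)$ for $0\le v<r$. The set $\Theta$ of such $\theta$ is empty or a compact interval $[-1/r,\theta^*]$, possibly a single point.
\end{thm}

\begin{proof}
For $y<r$ we have $1+\theta y>0$, and $\bar F_\theta=G(y+(1+\theta y)x)$ holds for all $x\ge0$. Indeed, if $x\ge r$ the argument is at least $r+(1+\theta r)y\ge r$. This formula, its symmetric version and the bound $\bar F_\theta\le\min(G(x),G(y))$ give regularity. They also show that $\bar K=\bar F_{\theta'}$ and $\bar F=\bar F_\theta$ satisfy \eqref{link} with
\begin{equation}\label{ab}
a(x_2)=\Big(\frac{1+\theta'y}{1+\theta y}\Big)^{1/p},\qquad b(x_1)=\Big(\frac{1+\theta'x}{1+\theta x}\Big)^{1/q}.
\end{equation}
Different parameters give different values near the origin.

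Put $G_\theta=G\circ\ell_\theta^{-1}$. For $x,y<r$ we have $\ell_\theta(x+y+\theta xy)=\ell_\theta(x)+\ell_\theta(y)$. Hence $\bar F_\theta=C(\bar F_1,\bar F_2)$ with $C(u,v)=G_\theta(G_\theta^{-1}(u)+G_\theta^{-1}(v))$. A function of this Archimedean form is a copula if and only if $G_\theta$ is convex \citep[Theorem 4.1.4]{nelsen}. This is the stated criterion.

The set $\Theta$ is closed because $G_\theta$ is pointwise continuous in $\theta$. Let $\theta\in\Theta$ and $-1/r\le\theta'<\theta$. The function $\ell_\theta\circ\ell_{\theta'}^{-1}$ is concave on $\ell_{\theta'}([0,r))$, since its derivative at $\ell_{\theta'}(v)$ is $(1+\theta'v)/(1+\theta v)$. Composing it with the convex decreasing function $G_\theta$ shows that $\theta'\in\Theta$. Finally, fix $0<v<v'<r$. Convexity gives
\[
1-G(v)\ge(1-G(v'))\,\ell_\theta(v)/\ell_\theta(v').
\]
This fails for large $\theta$, because the last ratio tends to $1$. So $\Theta$ is bounded.
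\end{proof}

\begin{ex}
For smooth $G$, the criterion says that $(1+\theta v)G'(v)$ is non-decreasing on $(0,r)$. This gives
\[
\begin{array}{c|ccc}
G(v)&e^{-v}&(1+v)^{-c},\ c>0&(1-v)_+^c,\ c\ge1\\ \hline
\Theta&[0,1]&[0,c+1]&[-1,c-1].
\end{array}
\]
For $p=q=1$ these are the known bivariate exponential, Lomax and finite range models \citep{gumbel,roy}. In particular, for $c>1$ the Pareto survival function $(1+x_1+x_2)^{-c}$ has the same VBZC as the product of its marginals.
\end{ex}

\section{Properties of three linked functions}

\begin{lem}\label{sign}
If two distinct regular functions are linked, then $\alpha$ and $\beta$ in \eqref{loglink} are both positive everywhere or both negative everywhere.
\end{lem}

\begin{proof}
Wherever $S(s,t)>0$, the numbers $\alpha(t)$, $\beta(s)$ and $S(s,t)-T(s,t)$ have the same sign. Given $s,s'<\omega_1$, both $S(s,t)$ and $S(s',t)$ are positive for $t$ near $-\infty$. So $\beta$ has constant sign. Similarly $\alpha$ has constant sign, and the two signs agree. If that sign is zero, then $S=T$.
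\end{proof}

Throughout this section we fix three distinct, mutually linked regular functions. By Lemma \ref{sign} they can be labelled so that, in logarithmic coordinates,
\begin{equation}\label{three}
S_{i-1}(s,t)=S_i(s+\alpha_i(t),t)=S_i(s,t+\beta_i(s)),\qquad i=1,2,
\end{equation}
with $\alpha_i,\beta_i>0$. In this section $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$.

For $0<\lambda<1$, define $s_\lambda$ and $t_\lambda$ by $\bar F_1(e^{s_\lambda})=\bar F_2(e^{t_\lambda})=\lambda$. By regularity, the level set $\Gamma_i=\{S_i=\lambda\}$ lies in $\{s<s_\lambda,\ t<t_\lambda\}$ and meets each vertical and each horizontal line through this quadrant exactly once. It is therefore the graph of a decreasing homeomorphism $\gamma_i:(-\infty,s_\lambda)\to(-\infty,t_\lambda)$. By \eqref{three},
\begin{equation}\label{gam}
\gamma_i-\gamma_{i-1}=\beta_i,\qquad \gamma_i^{-1}-\gamma_{i-1}^{-1}=\alpha_i .
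\end{equation}

The first step is a closure property analogous to the Thomsen condition of web geometry \citep{bb}. We obtain it by comparing areas.

\begin{lem}[Closure]\label{hex}
For $s<s_\lambda$ put $t_-=\gamma_0(s)$, $t_+=\gamma_2(s)$, $s_+=\gamma_1^{-1}(t_-)$ and $s_-=\gamma_1^{-1}(t_+)$. Then $\gamma_2(s_+)=\gamma_0(s_-)$. Equivalently, the maps $\sigma_0=\gamma_0^{-1}\circ\gamma_1$ and $\sigma_2=\gamma_2^{-1}\circ\gamma_1$ commute.
\end{lem}

\begin{proof}
The two assertions are equivalent because $s_+=\sigma_0^{-1}(s)$ and $s_-=\sigma_2^{-1}(s)$. Suppose that $\gamma_2(s_+)>\gamma_0(s_-)$, and take $t$ strictly between these numbers. Increase $s_+$ and decrease $s_-$ slightly. Then increase $t_+$ and decrease $t_-$ by still smaller amounts. We obtain
\begin{equation}\label{six}
S_0(s,t_-),\ S_1(s_-,t_+),\ S_2(s_+,t)\ >\ \lambda\ >\ S_0(s_-,t),\ S_1(s_+,t_-),\ S_2(s,t_+).
\end{equation}
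Choose $0<\lambda'<\lambda<\lambda''<1$ so close to $\lambda$ that none of these six values lies in $[\lambda',\lambda'']$, the three abscissae are less than $s_{\lambda''}$, and the three ordinates are less than $t_{\lambda''}$. Let $\Omega_i=\{\lambda'<S_i<\lambda''\}$. For $v<s_{\lambda''}$ and $w<t_{\lambda''}$ put
\[
m_i(v,w)=\big|\Omega_i\cap\big((-\infty,v]\times(-\infty,w]\big)\big|-\big|\Omega_i\cap\big((v,\infty)\times(w,\infty)\big)\big|,
\]
where $|\cdot|$ is Lebesgue measure. The first set is bounded because $S_i(v,-\infty)$ and $S_i(-\infty,w)$ exceed $\lambda''$. The second is bounded because $\lambda'>0$. If $S_i(v,w)>\lambda''$, the first set is empty and the second is open and non-empty, so $m_i(v,w)<0$. Similarly, $m_i(v,w)>0$ if $S_i(v,w)<\lambda'$.

For $v<v'$, the difference $m_i(v',w)-m_i(v,w)$ is the area of $\Omega_i$ in the strip $(v,v']\times\mathbb R$. It does not depend on $w$. It does not depend on $i$ either, since by \eqref{three} the vertical sections of the three sets $\Omega_i$ are translates of one another. The same holds for increments in $w$, so
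\[
m_i(v,w)=d_i+g_1(v)+g_2(w)
\]
for some constants $d_i$ and functions $g_1,g_2$. Each side of \eqref{six} uses every index, every abscissa and every ordinate once. The two corresponding sums of values of the $m_i$ are therefore equal. But one sum is negative and the other is positive, a contradiction. If $\gamma_2(s_+)<\gamma_0(s_-)$, the opposite perturbations give \eqref{six} with the inequalities reversed, and the same contradiction follows.
\end{proof}

With $t=\gamma_2(s_+)=\gamma_0(s_-)$, we call $(s_-,s,s_+,t_-,t,t_+)$ a \emph{hexagon} of level $\lambda$ based at $s$. By \eqref{gam},
\begin{equation}\label{rel}
\begin{aligned}
s_+-s&=\alpha_1(t_-),& s-s_-&=\alpha_2(t_+),& s_+-s_-&=\alpha(t),\\
t_+-t&=\beta_1(s_-),& t-t_-&=\beta_2(s_+),& t_+-t_-&=\beta(s).
\end{aligned}
\end{equation}
These relations can be integrated. The result has the form of a classical star--triangle relation; compare \citet{bs}.

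\begin{lem}\label{star}
Every hexagon satisfies
\begin{equation}\label{int}
\int_s^{s_+}\!\beta_2-\int_{s_-}^s\!\beta_1=\int_t^{t_+}\![\alpha_2(v)-\alpha_2(t_+)]\,dv-\int_{t_-}^t\![\alpha_1(v)-\alpha_1(t_-)]\,dv .
\end{equation}
\end{lem}

\begin{proof}
Regard
\[
W=\int_s^{s_+}\!\beta_2-\int_{s_-}^s\!\beta_1+\int_{t_-}^t\!\alpha_1-\int_t^{t_+}\!\alpha_2-(s_+-s)(t-t_-)+(s-s_-)(t_+-t)
\]
as a $C^1$ function of six independent variables on $(-\infty,\omega_1)^3\times(-\infty,\omega_2)^3$. The relations \eqref{rel} say that its gradient vanishes at every hexagon. At a fixed level, all six coordinates of a hexagon are continuous monotone functions of $s$. They trace a locally rectifiable curve, along which $W$ is therefore constant. As $s\uparrow s_\lambda$, we have $s_\pm\to s_\lambda$ and $t,t_\pm\to-\infty$, while $t_+-t_-$ stays bounded. Every term of $W$ then tends to $0$. Thus $W=0$, which by \eqref{rel} is \eqref{int}.
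\end{proof}

\begin{lem}\label{expo}
There are constants $p\in\mathbb R$ and $\kappa>0$ such that
\begin{equation}\label{exp}
\kappa\int_0^{\alpha_1(w)}e^{pv}\,dv=\int_0^{\alpha_2(w)}e^{-pv}\,dv\qquad\text{for all }w<\omega_2 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: nearby values of $\beta$ are comparable.} By \eqref{rel}, every hexagon satisfies
\begin{equation}\label{sum}
\beta(s)=\beta_2(s_+)+\beta_1(s_-).
\end{equation}
Fix $\tau<\omega_2$, put $d=\frac12\min(\alpha_1(\tau),\alpha_2(\tau))$, and choose $s^*$ with $S_0(s^*,\tau)>0$. For $s\le s^*$ and $w\le\tau$, the hexagon of level $S_0(s,w)$ based at $s$ has $t_-=w$, and the one of level $S_2(s,w)$ has $t_+=w$. Each $\alpha_i$ takes every value in $(0,2d]$ on $(-\infty,\tau]$. Hence \eqref{sum} gives
\begin{equation}\label{one}
\beta_2(s+v)\le\beta(s),\qquad\beta_1(s-v)\le\beta(s)\qquad(s\le s^*,\ 0\le v\le2d).
\end{equation}
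Choose $\tau'\le\tau-1$ and $\delta>0$ such that $\delta\le\alpha_i\le d$ on $[\tau',\tau'+1]$ for $i=1,2$. If $s\le s^*-\delta$ and $\beta(s)\le1$, the hexagon based at $s$ with $t_-=\tau'$ has $s_+-s$ and $s-s_-$ in $[\delta,d]$. For $|s'-s|\le\delta$, both $s_+-s'$ and $s'-s_-$ then lie in $[0,2d]$. Applying \eqref{one} at $s'$ to the two terms of \eqref{sum}, we find that for all sufficiently negative $s$,
\begin{equation}\label{har}
\beta(s)\le2\beta(s')\qquad\text{whenever }|s'-s|\le\delta .
\end{equation}

\emph{Step 2: a limiting equation.} Fix $w<\omega_2$, and let $s\to-\infty$ in the hexagon based at $s$ with $t_-=w$. Then $t_+-t_-=\beta(s)\to0$. By continuity of the $\alpha_i$, the right side of \eqref{int} is $o(\beta(s))$. Also $s_+-s=\alpha_1(w)$ and $s-s_-\to\alpha_2(w)$. By \eqref{har}, replacing $s-s_-$ by its limit changes the left side by $o(\beta(s))$. Thus
\begin{equation}\label{asy}
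\int_0^{\alpha_1(w)}\beta_2(s+v)\,dv-\int_0^{\alpha_2(w)}\beta_1(s-v)\,dv=o(\beta(s)).
\end{equation}
Consider the functions $\beta_i(\cdot-n)/\beta(-n)$, $i=1,2$. By \eqref{har}, on each bounded interval and for large $n$, they are uniformly bounded and their sum is uniformly bounded away from zero. Along a subsequence they converge weakly in $L^2$ of every bounded interval to functions $\phi_i\ge0$, with $\phi_1+\phi_2>0$ almost everywhere. Applying \eqref{asy} at $s-n$ gives
\begin{equation}\label{lim}
\int_0^{\alpha_1(w)}\phi_2(s+v)\,dv=\int_0^{\alpha_2(w)}\phi_1(s-v)\,dv\qquad(s\in\mathbb R,\ w<\omega_2).
\end{equation}
Convolution with a smooth compactly supported probability density preserves \eqref{lim}. We may therefore assume that the $\phi_i$ are smooth and that $\phi_1+\phi_2>0$ everywhere.

\emph{Step 3: solution of the limiting equation.} By \eqref{lim}, if one $\phi_i$ vanished identically then so would the other, which is impossible. Divide \eqref{lim} by $\alpha(w)$ and let $w\to-\infty$ along a sequence on which $\alpha_1/\alpha$ has a limit $c$. This gives $c\phi_2=(1-c)\phi_1$. Hence $\phi_2=\kappa\phi_1$ for some $\kappa>0$, and $\phi_1>0$ everywhere. For fixed $s$, Taylor's formula in \eqref{lim} gives, as $w\to-\infty$,
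\[
(\kappa\alpha_1-\alpha_2)\phi_1(s)+\tfrac12(\kappa\alpha_1^2+\alpha_2^2)\phi_1'(s)=o(\alpha_1^2+\alpha_2^2).
\]
So $\phi_1'(s)/\phi_1(s)$ is the limit of $2(\alpha_2-\kappa\alpha_1)/(\kappa\alpha_1^2+\alpha_2^2)$, which does not depend on $s$. Call this limit $p$. Then $\phi_1$ is a multiple of $e^{ps}$, and \eqref{lim} becomes \eqref{exp}.
\end{proof}

Relation \eqref{exp} is a mean value property along each level curve. We exploit it by a maximum principle, in the spirit of \citet{cd}.

\begin{lem}\label{affine}
The constant $p$ is positive. For every level $\lambda$ and every $s<s_\lambda$,
\begin{equation}\label{aff}
e^{-p\sigma_0(s)}-e^{-ps_\lambda}=e^{p\alpha_1(t_\lambda)}\big(e^{-ps}-e^{-ps_\lambda}\big).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{gam}, $\sigma_0(s)=s-\alpha_1(\gamma_1(s))$ and $\sigma_2(s)=s+\alpha_2(\gamma_1(s))$. Call a continuous function $g$ on $(-\infty,s_\lambda)$ harmonic if
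\[
(1+\kappa)g=\kappa\,g\circ\sigma_0+g\circ\sigma_2 .
\]
Constants are harmonic. By \eqref{exp}, so is $h(s)=\int_s^{s_\lambda}e^{-pv}\,dv$. By Lemma \ref{hex}, so is $h\circ\sigma_0$.

As $s\uparrow s_\lambda$, both $h$ and $h\circ\sigma_0$ tend to $0$. As $s\to-\infty$, we have $\gamma_1(s)\to t_\lambda$, and so $h(\sigma_0(s))/h(s)\to z$, where $z=e^{p\alpha_1(t_\lambda)}$ if $p>0$ and $z=1$ if $p\le0$. For $\varepsilon>0$ and either sign, the harmonic function
\[
g=\pm(h\circ\sigma_0-zh)-\varepsilon(1+h)
\]
is therefore negative near both ends of the interval. If it were non-negative somewhere, it would have a leftmost maximum point $s$. Harmonicity would make $\sigma_0(s)<s$ a maximum point too, which is absurd. Hence $g<0$, and letting $\varepsilon\to0$ gives $h\circ\sigma_0=zh$. Since $h\circ\sigma_0>h$, we must have $z>1$. So $p>0$, and \eqref{aff} follows.
\end{proof}

\section{Classification of the identification sets}

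\begin{thm}[Three linked functions]\label{triple}
Any three distinct, mutually linked regular functions belong to one exceptional family.
\end{thm}

\begin{proof}
We keep the notation of Section 4. The hypothesis \eqref{three} is symmetric in the two coordinates, so Lemma \ref{affine} has a counterpart for the second coordinate, with a constant $q>0$. For constants $c_1,c_2>0$ to be chosen, put
\[
x=c_1e^{ps},\qquad y=c_2e^{qt},\qquad A(y)=e^{p\alpha_1(t)}-1,\qquad B(x)=e^{q\beta_1(s)}-1 .
\]
In these coordinates, the curves $\Gamma_i$ of level $\lambda$ run from $(0,\eta)$ to $(\xi,0)$, where $\xi=c_1e^{ps_\lambda}$ and $\eta=c_2e^{qt_\lambda}$. If $(x,y)\in\Gamma_1$, then $\Gamma_0$ contains $(x_0,y)$ and $(x,y_0)$, where $x_0=x/(1+A(y))$ and $y_0=y/(1+B(x))$. Lemma \ref{affine} and its counterpart read
\begin{equation}\label{mult}
\frac1{x_0}-\frac1\xi=(1+A(\eta))\Big(\frac1x-\frac1\xi\Big),\qquad
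\frac1{y_0}-\frac1\eta=(1+B(\xi))\Big(\frac1y-\frac1\eta\Big).
\end{equation}
Substituting for $x_0$ and $y_0$, we obtain on $\Gamma_1$
\begin{equation}\label{AB}
\frac{A(y)}{A(\eta)}=1-\frac x\xi,\qquad\frac{B(x)}{B(\xi)}=1-\frac y\eta .
\end{equation}
In particular, $A$ and $B$ are strictly increasing, and
\[
\frac{B(\xi)-B(x)}{\xi-x}=\frac{A(\eta)B(\xi)}{\xi\eta}\cdot\frac y{A(y)} .
\]
Here $x\uparrow\xi$ as $y\downarrow0$, and $\xi$ runs over the whole domain of $B$ as $\lambda$ varies. The monotone function $B$ is differentiable at some $\xi$, so $y/A(y)$ has a finite limit $k$ as $y\downarrow0$. It follows that at every $\xi$ the function $B$ has the left derivative $kA(\eta)B(\xi)/(\xi\eta)$. A continuous function with a continuous left derivative is $C^1$. Since $B$ is not constant, $k>0$. The same argument applies to $x/B(x)$. We now choose $c_1$ and $c_2$ so that $A(y)/y$ and $B(x)/x$ both tend to $1$ at $0$. Then
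\begin{equation}\label{ode}
B'(\xi)=\frac{A(\eta)B(\xi)}{\xi\eta}.
\end{equation}

By \eqref{AB}, on $\Gamma_1$ we have
\[
N:=\Big(\frac1x-\frac1\xi\Big)\Big(\frac1y-\frac1\eta\Big)=\frac{A(y)B(x)}{xy\,A(\eta)B(\xi)} .
\]
Thus $N\to1/(\eta B(\xi))$ as $x\downarrow0$, and $N\to1/(\xi A(\eta))$ as $x\uparrow\xi$. Move horizontally from $\Gamma_1$ to $\Gamma_0$ and then vertically back to $\Gamma_1$. By \eqref{mult}, this multiplies $N$ by $(1+A(\eta))/(1+B(\xi))$. The move acts on $s$ by the continuous map $\sigma_0$, and $\sigma_0(s)<s$, so its iterates drive $x$ to $0$. Since $N$ has a finite positive limit there, the factor is $1$ and $N$ equals that limit on all of $\Gamma_1$. Hence $A(\eta)=B(\xi)$, and comparison of the two limits gives $\xi=\eta$.

This holds at every level, so $A=B$ on a common domain $(0,r)$. Equation \eqref{ode} becomes $B'(\xi)=B(\xi)^2/\xi^2$. Therefore $A(v)=B(v)=v/(1+\theta v)$ for a constant $\theta$. By \eqref{AB}, the curve $\Gamma_1$ is $x=(\xi-y)/(1+\theta y)$. At a fixed height $y$, passing to $\Gamma_0$ divides $x$ by $1+A(y)$. Passing to $\Gamma_2$ divides it by $e^{-p\alpha_2(t)}$, which equals $1-\kappa A(y)$ by \eqref{exp}. Thus $\Gamma_i$ is
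\[
x=\frac{\xi-y}{1+\theta_iy},\quad 0<y<\xi,\qquad(\theta_0,\theta_1,\theta_2)=(\theta+1,\ \theta,\ \theta-\kappa).
\]
The denominators are positive on $(0,r)$, so $\theta_i\ge-1/r$. Define $G$ by $G(c_1x_1^p)=\bar F_1(x_1)$, so that $G(\xi)=\lambda$. In the open quadrant, the $i$th function and $\bar F_{\theta_i}$ take values in $[0,1)$ and have the same level set for every $\lambda\in(0,1)$. They therefore coincide.
\end{proof}

\begin{thm}[Classification]\label{main}
Let $\bar F\in\mathcal C$ be regular.
\begin{enumerate}
\item[(i)] If $\bar F$ belongs to an exceptional family \eqref{fam}, then
\[
\mathcal E(\bar F)=\{\bar F_\theta:\ -1/r\le\theta\le\theta^*\},
\]
where $\theta^*$ is the largest $\theta$ for which $G$ is a convex function of $\ell_\theta$.
\item[(ii)] Otherwise $\mathcal E(\bar F)$ has at most two elements.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) follows from Lemma \ref{red} and Theorem \ref{triple}.

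For (i), we first note that two distinct members determine an exceptional family. Indeed, by regularity they determine the functions $a$ and $b$ that link them. By \eqref{ab}, $\log a(x_2)$ and $\log b(x_1)$ are asymptotic at $0$ to non-zero multiples of $x_2^q$ and $x_1^p$. This determines $p$ and $q$. The marginals then determine $c_1/c_2$. Multiplying both $c_i$ by $k$ only replaces $G(v)$ by $G(v/k)$ and $\theta$ by $\theta/k$, which leaves the family unchanged.

Now let $\bar F=\bar F_\theta$, and suppose that $\bar K\in\mathcal E(\bar F)$ lies outside the family. The regular functions $\bar K$, $\bar F_\theta$ and $\bar F_{\theta+1}$ are distinct and mutually linked, whether or not the last is a survival function. By Theorem \ref{triple} they lie in one exceptional family. This must be the given one, a contradiction. So $\mathcal E(\bar F)$ is contained in the family. By Lemma \ref{red} and Theorem \ref{family}, it consists exactly of the members with parameter in $\Theta$.
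\end{proof}

In an exceptional family the survival copula is Archimedean, and $c_1X_1^p$ and $c_2X_2^q$ have the same distribution. If either property fails, alternative (ii) applies.

\section{Distributions determined up to scale}

We now exclude a second element of the identification set in two situations. The first involves only the lower tail of one marginal.

\begin{thm}[Uniqueness under negative moments]\label{neg}
Let $\bar F\in\mathcal C$ be regular. Suppose that, for $i=1$ or for $i=2$, $E(X_i^{-k})<\infty$ for all $k>0$. Then $\mathcal E(\bar F)=\{\bar F\}$.
\end{thm}

\begin{proof}
Take $i=2$, and suppose that $\mathcal E(\bar F)$ has two elements. By Lemma \ref{sign} we may call them $S$ and $T$ in logarithmic coordinates, with $\alpha,\beta>0$ in \eqref{loglink}. Let $(Z_1,Z_2)$ have survival function $T$, and put $\Delta=S-T$. Then
\begin{align}
\Delta(s,t)&=P(s-\alpha(t)<Z_1\le s,\ Z_2>t)\qquad(t<\omega_2),\label{d1}\\
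\Delta(s,t)&=P(Z_1>s,\ t-\beta(s)<Z_2\le t)\qquad(s<\omega_1).\label{d2}
\end{align}
Let $U=[s_0,s_0+1]$ with $s_0+1<\omega_1$, so that $P(Z_1\in U)>0$. Choose a closed unit interval $V$ to the left of $s_0$ with $P(Z_1\in U)>2P(Z_1\in V)$. Put $D_U(t)=\int_U\Delta(s,t)\,ds$, and define $D_V$ in the same way. By \eqref{d1} and bounded convergence,
\[
\frac{D_U(t)}{\alpha(t)}=E\left[\frac{|U\cap[Z_1,Z_1+\alpha(t))|}{\alpha(t)};\ Z_2>t\right]\longrightarrow P(Z_1\in U)\qquad(t\to-\infty),
\]
and likewise for $V$. So the bounded function $D_U-2D_V$ is positive on some half-line $(-\infty,t_0]$. Its integral against $e^{-k(t-t_0)}$ over this half-line is positive and increases with $k$. The integral over $(t_0,\infty)$ is $O(1/k)$. Hence, for large $k$,
\begin{equation}\label{pos}
\int_{\mathbb R}\big(D_U(t)-2D_V(t)\big)e^{-kt}\,dt>0 .
\end{equation}
On the other hand, \eqref{d2} gives
\[
k\int_{\mathbb R}\Delta(s,t)e^{-kt}\,dt=\big(1-e^{-k\beta(s)}\big)M_k(s),\qquad M_k(s)=E\big(e^{-kZ_2};\,Z_1>s\big).
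\]
The function $M_k$ is finite by hypothesis, and it is non-increasing. For large $k$ we have $e^{-k\beta}\le\frac12$ on $V$. Therefore
\[
k\int_{\mathbb R}D_U(t)e^{-kt}\,dt\le M_k(s_0)\le2k\int_{\mathbb R}D_V(t)e^{-kt}\,dt<\infty,
\]
which contradicts \eqref{pos}.
\end{proof}

\begin{ex}
Lognormal and inverse Gaussian variables have finite negative moments of all orders. Hence a distribution in $\mathcal C$ whose support is the quadrant, and which has one such marginal, is determined up to scale by its VBZC. Nothing further is required of the copula or of the other marginal. This covers the bivariate lognormal model simulated by \citet{ssa}.
\end{ex}

For the second result, let $\mathcal D$ be the set of probability densities on the quadrant with finite means. It is a complete metric space under the distance $\iint(1+x_1+x_2)\,|f-g|\,dx_1\,dx_2$.

\begin{thm}[Generic uniqueness]\label{gen}
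The densities whose survival function satisfies $\mathcal E(\bar F)=\{\bar F\}$ form a dense $G_\delta$ subset of $\mathcal D$.
\end{thm}

\begin{proof}
Let $\mathcal N_j$ be the set of densities for which some $\bar K\in\mathcal E(\bar F)$ has $\sup|\bar K-\bar F|\ge1/j$. For the $G_\delta$ property it suffices to show that each $\mathcal N_j$ is closed. Let $f_n\in\mathcal N_j$ converge to $f$. The survival functions $\bar F_n$ converge uniformly to $\bar F$, and their marginals $\bar F_{i,n}$ also converge in $L^1(0,\infty)$. Write the corresponding members of $\mathcal E(\bar F_n)$ as $\bar K_n=C_n(\bar F_{1,n},\bar F_{2,n})$. Copulas are $1$-Lipschitz in each argument, so along a subsequence $C_n$ converges uniformly to a copula $C$. Then $\bar K=C(\bar F_1,\bar F_2)$ satisfies $\sup|\bar K-\bar F|\ge1/j$.

By the Lipschitz bound and dominated convergence, the conditional survival functions $C_n(\bar F_{1,n}(\cdot),1-u_2)/(1-u_2)$ converge in $L^1(0,\infty)$ to those of $\bar K$. Equivalently, the conditional quantile functions converge in $L^1(0,1)$. The same holds in the other direction, and for $\bar F_n$. So the curves of $\bar K_n$ and $\bar F_n$ converge pointwise to those of $\bar K$ and $\bar F$. Hence $\bar K\in\mathcal E(\bar F)$ and $f\in\mathcal N_j$.

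It remains to prove density. Consider the densities $(1-\varepsilon)f_0+\varepsilon e^{-x_1-x_2}$, where $0<\varepsilon<1$ and $f_0$ is a smooth density with compact support in the open quadrant. They are dense in $\mathcal D$, and their survival functions are smooth with strictly negative first partial derivatives. Add to such a survival function a $C^2$ function $\psi$ that has compact support in the open quadrant and is not $C^\infty$. If $\psi$ is small in the $C^2$ norm, the result is a survival function $\bar F$ with a positive density, as close as we wish to the original one. In logarithmic coordinates, the set $\Sigma$ of points near which $S$ is not $C^\infty$ is compact and non-empty.

Suppose that $\mathcal E(\bar F)$ has another element. Then
\[
S(s+\alpha(t),t)=S(s,t+\beta(s)),
\]
and $\alpha$ has a constant non-zero sign by Lemma \ref{sign}. Given $t_0$, fix $s$ so negative that $s$ and $s+\alpha(t_0)$ lie to the left of the support of the perturbation. The implicit function theorem shows that the continuous function $\alpha$ is smooth near $t_0$. Similarly $\beta$ is smooth. The map
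\[
(s,t)\longmapsto\big(s-\alpha(t),\ t+\beta(s-\alpha(t))\big)
\]
is then a smooth diffeomorphism that preserves $S$, so it maps $\Sigma$ onto itself. But it moves every point strictly to the left, or every point strictly to the right. This is impossible for a non-empty compact set.
\end{proof}

These results leave two matters open. We know of no regular $\bar F$ whose identification set has exactly two elements, and we have not proved that there is none. Also, Theorems \ref{main} and \ref{neg} do not cover non-regular distributions, such as those bounded away from an axis; Theorem \ref{order} does apply to them.

\section*{Data availability}
No data were used.

\end{document}
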